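\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}

\title{Semiglobal error bounds for data-driven stable manifolds of Hamilton-Jacobi-Bellman equations via one monotone function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Chen and Zhu that the stable manifold of a characteristic system learned by extended dynamic mode decomposition (EDMD) approximates the gradient of the stabilizing Hamilton-Jacobi-Bellman (HJB) solution $V$ on a bounded domain. We work in their setting: the equilibrium is hyperbolic, $V$ is $C^2$ on the closed domain, the optimal closed loop attracts that domain, a fixed dictionary contains a subspace that is invariant up to an error $\eta$, and the learned stable manifold is a graph over the domain.

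We exhibit one function that is monotone along learned trajectories near the exact manifold. It replaces the spectral perturbation theory, the Lyapunov-Perron operators and the local-to-global continuation of the original proof. For small $\eta$ it also gives more: with probability $1-\delta$ the error at $x$ is $O(\eta\|x\|)$, once $O(1/\delta)$ noise-free i.i.d.\ samples are available. Trajectories of the resulting closed loop that remain in the domain decay exponentially and have an optimality gap $O(\eta^2)$.
\end{abstract}

\section{Introduction}

A feedback law designed from data can be trusted only if the identification error controls the error of the feedback. In infinite-horizon optimal control the feedback is determined by the gradient of the stabilizing HJB solution. The graph of this gradient is the stable manifold of the characteristic Hamiltonian system \cite{vdS,SvdS}, so one has to know how far that manifold moves when the dynamics are replaced by a learned model.

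Chen and Zhu \cite{CZ} learn the drift, the control matrix and their derivatives by EDMD, and insert these four approximations into the characteristic system. The derivatives are learned separately, so the new system need not be Hamiltonian. Their main theorem \cite[Theorem 6.1]{CZ} states that, with high probability, its stable manifold is uniformly close to the exact one over the whole domain when the model tolerance $\eta$ is small. We prove this theorem, with a linear rate, from one differential inequality.

\subsection{Related Work}

The proof in \cite{CZ} first perturbs the spectral projections and the Riccati equation, and block-diagonalizes both systems. It then compares two Lyapunov-Perron fixed points near the origin. Finally it transports the local estimate along both flows, matches base points by inverting the projected flow, and covers the domain. The general theory offers a second route, through the continuous dependence of compact pieces of a stable manifold on $C^1$ perturbations \cite{PdM,Wells}. That route also rests on a local fixed-point or inverse-function argument followed by continuation. The argument below uses neither, and needs no bound on derivatives of the model error.

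Its ingredients are classical. Indefinite monotone functions go back to Chetaev's instability theorem \cite[Theorem 4.3]{Khalil}. The closest precedents in method are the treatments of stable manifolds by isolating blocks \cite{McGehee} and by quadratic cone conditions \cite{Zgl}, which descend from Wa\.zewski's principle \cite{Waz}. Our function is assembled from the standard converse Lyapunov function \cite[Theorem 4.14]{Khalil} and a weighted metric of the kind used in contraction analysis \cite{Giesl}. For the regression we use the comparison of empirical and continuous norms from Cohen, Davenport and Leviatan \cite{CDL}. What we add is the observation that, in coordinates centered on the exact manifold, these pieces give one inequality valid over the entire domain.

Robustness of optimal feedback to model mismatch has also been studied through value functions, in continuous time \cite{Lin} and in discrete time \cite{Mold}. Those results use the value function of the surrogate model, which a non-Hamiltonian characteristic system does not provide. For linear-quadratic problems, an optimality gap quadratic in the model error is known from \cite{MTR}.

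\subsection{Contributions}

We use Assumptions 2--5 of \cite{CZ}, restated below with their numbering. They require a nearly invariant dictionary subspace, a hyperbolic equilibrium with $V\in C^2(\bar\Omega)$, attraction of $\bar\Omega$ by the optimal closed loop, and a graph representation $p^\eta$ of the learned stable manifold. Remark \ref{r:reading} records two conventions that \cite{CZ} uses implicitly.

(1) We derive the model error bounds directly from least squares. For a fixed dictionary and noise-free data, $O(1/\delta)$ samples suffice, independently of $\eta$ (Proposition \ref{p:edmd}).

(2) For small $\eta$ we prove $\|p^\eta(x)-\nabla V(x)\|\le C\eta\|x\|$ on $\Omega$ (Theorem \ref{t:main}). This contains both the semiglobal Theorem 6.1 and the local Lemma 6.4 of \cite{CZ}.

(3) For closed-loop trajectories that remain in $\Omega$, where the learned feedback is defined, we obtain exponential decay and an optimality gap $O(\eta^2)$ (Theorem \ref{t:control}).

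The idea is the following. The deviation $z=p-\nabla V(x)$ obeys, to first order, the adjoint of the linearized closed loop. Since the closed loop contracts, a suitably weighted square $E$ of $z$ grows, while a Lyapunov function $L(x)$ decays. The model error can spoil the growth of $E$ only by $O(\eta^2\|x\|^2)$, so $E-C\eta^2L$ is nondecreasing near the exact manifold. On a trajectory that converges to the origin this function tends to zero. It therefore cannot have been positive, and this is the error bound. No result of \cite{CZ} is used.

\subsection{Organization}

Section \ref{s:prelim} fixes the setting and Section \ref{s:edmd} bounds the model error. Section \ref{s:stable} constructs $L$ and $E$ from the exact system. Section \ref{s:main} proves the main theorem and its consequence for control. The Appendix treats learned trajectories that are allowed to leave the domain; Section \ref{s:main} does not depend on it.

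\subsection{Notation}

Throughout, $\Omega\subset\R^n$ is a bounded domain containing $0$. Functions in $C^k(\bar\Omega)$ are restrictions of $C^k$ functions on a neighborhood of $\bar\Omega$. We write $\|\cdot\|$ for Euclidean and operator norms, $D$ for Jacobians, and $E_j$ for the unit vectors of $\R^m$. The positive constants $c,C$ may change from line to line. They do not depend on $\eta$, $\delta$, the samples or the trajectory.

\section{Preliminaries}\label{s:prelim}

The plant is
\[
\dot x=f(x)+g(x)u,\qquad f,\ g=[g_1,\dots,g_m]\in C^\infty(\bar\Omega),\quad f(0)=0.
\]
The augmented system of \cite{CZ} has state $\xi=(x,y)\in\mathcal D:=\Omega\times[-a,a]^n$. For a constant input $U=(u,v)$, its vector field and Lie operator are
\[
F^U=(F^U_x,F^U_y)=\Big(f+gu,\ Df\,y+\sum_{j=1}^m v_jDg_j\,y\Big),\qquad \mathcal L^U\phi=F^U\cdot\nabla\phi .
\]
In particular $\mathcal L^U\xi_i=F^U_i$.

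Besides Gronwall's inequality we use two facts from \cite[Chapter 4]{Khalil}. An equilibrium of a $C^1$ vector field is unstable if its Jacobian has an eigenvalue with positive real part, and is locally exponentially stable if its Jacobian is Hurwitz. For a Hurwitz matrix $\Theta$, the equation $\Theta S+S\Theta^\top=-2I$ has a symmetric positive definite solution.

\section{EDMD for the augmented control system}\label{s:edmd}

Fix a finite-dimensional dictionary $\tilde{\mathbb V}$ of functions $\phi(x)+\psi(x)^\top y$ with $\phi,\psi\in C^1(\bar\Omega)$. Let $\mu$ be the uniform probability measure on $\mathcal D$, and let $\|\cdot\|_\mu$ be the norm of $L^2(\mu)$. The training inputs are the $2m+1$ vectors $0$, $(E_j,0)$, $(0,E_j)$. For a subspace $\mathbb V\subset\tilde{\mathbb V}$ with orthogonal projection $P_{\mathbb V}$, set
\[
C_{\mathcal L}=\max_U\|\mathcal L^U|_{\mathbb V}\|,\qquad
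\mathcal I_{\max}=\max_U\ \sup_{\phi\in\mathbb V,\ \mathcal L^U\phi\ne0}\frac{\|\mathcal L^U\phi-P_{\mathbb V}\mathcal L^U\phi\|_\mu}{\|\mathcal L^U\phi\|_\mu},
\]
where $U$ runs over the training inputs.

\medskip
\textbf{Assumption 2.} The subspace $\mathbb V$ contains all coordinates $\xi_i$, and $C_{\mathcal L}\mathcal I_{\max}\le\eta$.
\medskip

Assumption 2 of \cite{CZ} implies this, since it requires $C_{\mathcal L}\mathcal I_{\max}L_\Phi\le\eta$ for a Lipschitz constant $L_\Phi\ge1$ of the dictionary. Their Assumption 1, exact invariance, is the case $\mathcal I_{\max}=0$.

For each training input, draw $d$ i.i.d.\ points from $\mu$ and record the Lie derivatives there. Let $\|h\|_d$ be the root mean square of $h$ over these points. The EDMD least-squares problem splits into one regression for each observable. Thus the estimate $\hat F^U_i$ of $\mathcal L^U\xi_i$ minimizes $\|\phi-F^U_i\|_d$ over $\phi\in\mathbb V$. The learned model is
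\begin{equation}\label{e:model}
\begin{aligned}
f^\eta(x)&=\hat F^0_x(x,0)-\hat F^0_x(0,0), & g^\eta_j(x)&=\big(\hat F^{(E_j,0)}_x-\hat F^0_x\big)(x,0),\\
\theta^\eta(x)&=D_y\hat F^0_y, & \chi^\eta_j(x)&=D_y\big(\hat F^{(0,E_j)}_y-\hat F^0_y\big).
\end{aligned}
\end{equation}
These formulas impose the block structure used in \cite{CZ}, and do not alter fits that already have it. With $F^U$ in place of $\hat F^U$ they return $f$, $g_j$, $Df$ and $Dg_j$.

\begin{prop}[EDMD error bounds]\label{p:edmd}
There are $C_0,d_0>0$, depending only on $f,g,\mathcal D,\tilde{\mathbb V}$, with the following property. If $\delta\in(0,1)$ and $d\ge d_0/\delta$, then with probability at least $1-\delta$, for all $\mathbb V$ and $\eta$ satisfying Assumption 2,
\begin{equation}\label{e:bounds}
\|f^\eta-f\|\le C_0\eta\|x\|,\qquad
\|g^\eta-g\|+\|\theta^\eta-Df\|+\sum_j\|\chi_j^\eta-Dg_j\|\le C_0\eta
\qquad\text{on }\bar\Omega .
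\end{equation}
\end{prop}

\begin{proof}
1. Let $\mathbb W$ be the finite-dimensional space spanned by $\tilde{\mathbb V}$ and all the $F^U_i$. Let $G$ be the empirical Gram matrix of an orthonormal basis $(w_i)$ of $\mathbb W$. By independence, its Frobenius distance from $I$ satisfies
\[
\mathbb E\|G-I\|_F^2\le\kappa/d,\qquad \kappa=\int\Big(\sum_i w_i^2\Big)^2d\mu .
\]
Take $d_0=4(2m+1)\kappa$. By Markov's inequality, with probability at least $1-\delta$ all $2m+1$ data sets satisfy $\|G-I\|\le\frac12$. Then $\frac12\|h\|_\mu^2\le\|h\|_d^2\le\frac32\|h\|_\mu^2$ for $h\in\mathbb W$, and the minimizing property gives
\[
\|\hat F^U_i-F^U_i\|_\mu\le\sqrt2\,\|P_{\mathbb V}F^U_i-F^U_i\|_d\le\sqrt3\,\|P_{\mathbb V}F^U_i-F^U_i\|_\mu\le\sqrt3\,\mathcal I_{\max}C_{\mathcal L}\|\xi_i\|_\mu\le C\eta .
\]

2. On the finite-dimensional space $\mathbb W$, every seminorm is bounded by a multiple of $\|\cdot\|_\mu$. Hence the residuals $\hat F^U_i-F^U_i$, their gradients and their Lipschitz constants are $O(\eta)$ on $\bar{\mathcal D}$. Substituting in \eqref{e:model} gives \eqref{e:bounds}.
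\end{proof}

\section{Stable manifolds of HJB equations}\label{s:stable}

The cost is $J(x_0,u)=\int_0^\infty\big(q(x)+\frac12u^\top Wu\big)dt$, with $q\ge0$ and $W>0$. Put
\[
R=gW^{-1}g^\top,\qquad H(x,p)=p^\top f(x)-\tfrac12p^\top R(x)p+q(x).
\]
The HJB equation is $H(x,\nabla V(x))=0$, and its characteristic system is
\begin{equation}\label{e:ham}
\dot x=\nabla_pH,\qquad \dot p=-\nabla_xH .
\end{equation}
A solution $V$, normalized by $V(0)=0$, gives the feedback $u^*=-W^{-1}g^\top\nabla V$ and the closed-loop field $b=f-R\nabla V$. It is \emph{stabilizing} if $\nabla V(0)=0$ and the origin is asymptotically stable for $b$. We write $\varphi_t$ for the flow of $b$.

\medskip
\textbf{Assumption 3.} The function $q\in C^\infty(\bar\Omega)$ is $O(\|x\|^2)$, the origin is a hyperbolic equilibrium of \eqref{e:ham}, and $V\in C^2(\bar\Omega)$ is a stabilizing solution.

\medskip
\textbf{Assumption 4.} For every $x\in\bar\Omega$, the trajectory $\varphi_t(x)$ exists for $t\ge0$ and tends to $0$.
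\medskip

We have included in Assumption 3 the semiglobal existence of $V$, which is assumed in \cite[Remark 5.1]{CZ}. Assumption 4 is their requirement that characteristics on the exact manifold connect each point to a small ball around the origin.

\begin{lemma}\label{l:z}
Under Assumption 3, the substitution $z=p-\nabla V(x)$ turns \eqref{e:ham} into
\begin{equation}\label{e:z}
\dot x=b(x)-R(x)z,\qquad \dot z=-Db(x)^\top z+\tfrac12\nabla_x\big(z^\top R(x)z\big).
\end{equation}
Moreover, $\Theta=Db(0)$ is Hurwitz.
\end{lemma}

\begin{proof}
The HJB equation gives $H(x,\nabla V(x)+z)=z^\top b-\frac12z^\top Rz$. By the chain rule, the $z$-gradient of the left side is $\nabla_pH=\dot x$, and its $x$-gradient is $\nabla_xH+D^2V\,\nabla_pH=-\dot z$. This proves \eqref{e:z}. The linearization of \eqref{e:z} at the origin is block triangular, with diagonal blocks $\Theta$ and $-\Theta^\top$. Hyperbolicity excludes eigenvalues of $\Theta$ on the imaginary axis, and stability excludes those to the right of it.
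\end{proof}

\begin{lemma}\label{l:LE}
Under Assumptions 3 and 4 there are $L,w\in C^1(\bar\Omega)$, with $w\ge1$, and a matrix $S>0$ such that $L$ and $E(x,z)=w(x)\,z^\top Sz$ satisfy, on $\bar\Omega\times\R^n$,
\begin{gather}
c\|x\|^2\le L\le C\|x\|^2,\qquad \|\nabla L\|\le C\|x\|,\qquad \nabla L\cdot b\le-\|x\|^2,\label{e:L}\\
\nabla_xE\cdot b-\nabla_zE\cdot Db^\top z\ge\|z\|^2 .\label{e:E}
\end{gather}
\end{lemma}

\begin{proof}
1. Since $\Theta$ is Hurwitz, the bound
\begin{equation}\label{e:decay}
\|\varphi_t(x)\|\le Ce^{-ct}\|x\|,\qquad t\ge0,
\end{equation}
holds on an open ball around $0$. By Assumption 4 and compactness, all trajectories from $\bar\Omega$ enter this ball within a bounded time. On any bounded time interval, Gronwall's inequality gives $c\|x\|\le\|\varphi_t(x)\|\le C\|x\|$ and $\|D\varphi_t(x)\|\le C$. So \eqref{e:decay} holds on all of $\bar\Omega$. Choose $T$ with $\|\varphi_T(x)\|^2\le\frac12\|x\|^2$ on $\bar\Omega$, and put
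\[
L(x)=2\int_0^T\|\varphi_t(x)\|^2dt .
\]
Then $\nabla L\cdot b=2\|\varphi_T(x)\|^2-2\|x\|^2$, and \eqref{e:L} follows.

2. Let $\Theta S+S\Theta^\top=-2I$, and set $M(x)=-Db(x)S-S\,Db(x)^\top$. Then $M\ge I$ near $0$, and $M$ is bounded on $\bar\Omega$. Hence $M(x)+k\|x\|^2S\ge I$ on $\bar\Omega$ for some $k>0$. Put $w=\exp\big(k(\max_{\bar\Omega}L-L)\big)$. The left side of \eqref{e:E} equals
\[
w\,z^\top\big(M-k(\nabla L\cdot b)S\big)z\ \ge\ w\,z^\top\big(M+k\|x\|^2S\big)z\ \ge\ \|z\|^2 .\qedhere
\]
\end{proof}

\section{Data-driven approximation of the stable manifold and the optimal control}\label{s:main}

\subsection{Approximate characteristic system}

Replacing $f,g,Df,Dg_j$ in \eqref{e:ham} by the learned model gives the following system on $\bar\Omega\times\R^n$:
\begin{equation}\label{e:app}
\dot x=f^\eta-g^\eta W^{-1}(g^\eta)^\top p,\qquad
\dot p=-(\theta^\eta)^\top p+\sum_{j=1}^m\big(W^{-1}(g^\eta)^\top p\big)_j(\chi^\eta_j)^\top p-\nabla q .
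\end{equation}
Its stable manifold consists of the initial points of solutions $[0,\infty)\to\bar\Omega\times\R^n$ that tend to the origin.

\medskip
\textbf{Assumption 5.} Over $\Omega$, the stable manifold of \eqref{e:app} is the graph of a $C^1$ map $p^\eta$.

\subsection{Semiglobal estimate for the approximate stable manifold}

\begin{theorem}\label{t:main}
Let Assumptions 3 and 4 hold and let $C_0>0$. There are $\eta_0,C>0$ such that, for every model satisfying \eqref{e:bounds} with $\eta<\eta_0$, every point $(x,p)$ of the stable manifold of \eqref{e:app} satisfies
\begin{equation}\label{e:main}
\|p-\nabla V(x)\|\le C\eta\|x\| .
\end{equation}
Consequently, under Assumptions 2--5 with $d\ge d_0/\delta$ i.i.d.\ samples, for every $\varepsilon>0$ and all $\eta<\min\{\eta_0,\varepsilon/(C\operatorname{diam}\Omega)\}$,
\[
\|p^\eta(x)-\nabla V(x)\|\le C\eta\|x\|<\varepsilon\qquad\text{for all }x\in\Omega
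\]
with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Dots denote derivatives along \eqref{e:app}, and $z=p-\nabla V(x)$.

1. Let $\|z\|\le1$ and $\eta\le1$. Then $p$ is bounded and $\|p\|\le\|z\|+C\|x\|$. Every term of \eqref{e:app} that contains $g^\eta$, $\theta^\eta$ or $\chi^\eta_j$ has a factor $p$. So, by \eqref{e:bounds}, the vector fields \eqref{e:ham} and \eqref{e:app} differ by at most $C\eta(\|x\|+\|z\|)$. Since $D^2V$ is bounded, \eqref{e:z} gives
\begin{equation}\label{e:pert}
\|\dot x-b\|\le C\big(\|z\|+\eta\|x\|\big),\qquad
\|\dot z+Db^\top z\|\le C\big(\|z\|^2+\eta\|z\|+\eta\|x\|\big).
\end{equation}

2. We have $\|\nabla_xE\|\le C\|z\|^2$ and $\|\nabla_zE\|\le C\|z\|$. Hence \eqref{e:L}, \eqref{e:E} and \eqref{e:pert} give, for some constant $K\ge1$,
\[
\dot E\ge(1-K\|z\|-K\eta)\|z\|^2-K\eta\|x\|\|z\|,\qquad
\dot L\le-(1-K\eta)\|x\|^2+K\|x\|\|z\| .
\]
Put $r=1/(8K)$, and let $\|z\|\le r$ and $\eta\le1/(8K^2)$. The inequality $st\le s^2+t^2/4$ yields
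\[
\dot E\ge\tfrac12\|z\|^2-K^2\eta^2\|x\|^2,\qquad
\dot L\le-\tfrac12\|x\|^2+K^2\|z\|^2 .
\]
Therefore the function $N=E-4K^2\eta^2L$ satisfies
\begin{equation}\label{e:N}
\dot N\ge\tfrac14\|z\|^2+K^2\eta^2\|x\|^2\qquad\text{whenever }\|z\|\le r .
\end{equation}

3. Let $\lambda$ be the least eigenvalue of $S$, so that $E\ge\lambda\|z\|^2$, and put $\nu=\lambda r^2/2$. Decrease $\eta_0$ so that $4K^2\eta_0^2\max_{\bar\Omega}L\le\nu$. Then $N\ge\nu$ wherever $\|z\|\ge r$. By \eqref{e:N}, $\dot N\ge0$ wherever $N<\nu$, so $\min\{N,\nu\}$ is nondecreasing along every solution of \eqref{e:app}.

On a solution that tends to the origin, $\min\{N,\nu\}$ tends to $0$. Hence $N\le0$ at the initial point, that is,
\[
\lambda\|z\|^2\le E\le4K^2\eta^2L\le C\eta^2\|x\|^2 .
\]
This is \eqref{e:main}. The second assertion follows on the event of Proposition \ref{p:edmd}.
\end{proof}

The constants in \eqref{e:main} depend on the model only through $C_0$. The estimate therefore applies to any identification method, and any sequence of dictionaries, for which \eqref{e:bounds} holds. It does not use the regularity or the uniqueness in Assumption 5.

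\begin{remark}\label{r:reading}
Two conventions are implicit in \cite{CZ}.

(a) Their assumptions are written for $\Omega$, but their proofs apply Assumption 4 at every point of $\bar\Omega$ and take $\nabla V\in C^1(\bar\Omega)$. We have stated them in that form. Attraction of the open set alone would not be enough to pass from \eqref{e:bounds} to a uniform estimate. To see this, take
\[
\Omega=(-1,1),\quad f=-x(1-x^2),\quad g=0,\quad q=\tfrac12x^2(1-x^2),\quad V=x^2/4 .
\]
Let the model be exact except that $\theta^\eta=f'+\eta$, with $0<\eta<1$. Along \eqref{e:app} we have $\frac{d}{dt}\big[e^{\eta t}(fp+q)\big]=\eta e^{\eta t}q$, and $fp+q=f\,(p-V')$. Integrating along a stable solution gives $|f|\,|p^\eta-V'|\ge\eta V$, so
\[
|p^\eta(x)-V'(x)|\ge\frac{\eta|x|}{4(1-x^2)} .
\]
This is unbounded on $\Omega$. Restricted to $(-\frac12,\frac12)$, the same example shows that the order $\eta\|x\|$ in \eqref{e:main} is sharp under \eqref{e:bounds}.

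(b) In \cite[Section 6.3]{CZ} both the exact and the learned trajectories take values in $\Omega$, where the model is defined and its error is bounded. Our definition of the stable manifold follows this. The Appendix shows that the conclusion persists if the system is extended smoothly and the learned trajectories may leave $\bar\Omega$.
\end{remark}

\subsection{Estimate for the data-driven optimal control}

\begin{lemma}\label{l:track}
Under Assumptions 3 and 4 there are $\sigma_0>0$ and $\alpha\in(0,1)$ with the following property. If a curve in $\bar\Omega$ starts at $x_0$ and satisfies $\|\dot x-b(x)\|\le\sigma\|x\|$ with $\sigma\le\sigma_0$, then
\[
\|x(t)\|\le Ce^{-ct}\|x_0\|,\qquad \|x(t)-\varphi_t(x_0)\|\le C\sigma^\alpha\|x_0\| .
\]
\end{lemma}

\begin{proof}
For small $\sigma_0$, \eqref{e:L} gives $\dot L\le-\frac12\|x\|^2\le-cL$, and the first bound follows. Together with \eqref{e:decay}, it gives $\|x(t)-\varphi_t(x_0)\|\le Ce^{-ct}\|x_0\|$. Let $\ell>0$ be a Lipschitz constant of $b$ on a compact set containing all trajectories from $\bar\Omega$. Gronwall's inequality bounds the same difference by $C\sigma e^{\ell t}\|x_0\|$. The geometric mean of these two bounds, with weight $\alpha=c/(c+\ell)$ on the latter, is independent of $t$.
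\end{proof}

The learned feedback is $u^\eta=-W^{-1}(g^\eta)^\top p^\eta$. It is defined only on $\Omega$, so the closed-loop statement \cite[Theorem 6.2]{CZ} presupposes that the trajectory stays there. We make this explicit.

\begin{theorem}\label{t:control}
Let Assumptions 3--5 and \eqref{e:bounds} hold with $\eta$ sufficiently small. Then $\|u^\eta(x)-u^*(x)\|\le C\eta\|x\|$ on $\Omega$. As long as it stays in $\Omega$, the solution $x^\eta$ of $\dot x=f+gu^\eta$, $x(0)=x_0$, satisfies
\[
\|x^\eta(t)\|\le Ce^{-ct}\|x_0\|,\qquad \|x^\eta(t)-\varphi_t(x_0)\|\le C\eta^\alpha\|x_0\| .
\]
If it stays in $\Omega$ for all $t\ge0$, then
\[
0\le J(x_0,u^\eta)-V(x_0)\le C\eta^2\|x_0\|^2 .
\]
\end{theorem}

\begin{proof}
The first bound follows from \eqref{e:bounds}, \eqref{e:main} and $\|\nabla V\|\le C\|x\|$. Since $f+gu^\eta=b+g(u^\eta-u^*)$, Lemma \ref{l:track} applies with $\sigma=C\eta$. Finally, completing the square in the HJB equation gives
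\[
\frac{d}{dt}V(x^\eta)+q+\tfrac12(u^\eta)^\top Wu^\eta=\tfrac12(u^\eta-u^*)^\top W(u^\eta-u^*) .
\]
The right side lies between $0$ and $C\eta^2e^{-2ct}\|x_0\|^2$. Integrate over $[0,\infty)$.
\end{proof}

By the tracking bound, $x^\eta$ does stay in $\Omega$ whenever the optimal trajectory keeps a distance greater than $C\eta^\alpha\|x_0\|$ from $\partial\Omega$.

\section{Conclusion}

Under the assumptions of \cite{CZ}, the semiglobal accuracy of the learned stable manifold follows from the single inequality \eqref{e:N}. The functions $L$ and $E$ depend only on the exact closed loop, so the linearization and the local invariant manifolds of the learned system never have to be analyzed. The same functions give the linear rate and, for trajectories that remain in the domain, exponential decay and a quadratic optimality gap.

\appendix
\section{Learned trajectories that leave the domain}

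Suppose that $f,g,q$ and a basis of $\tilde{\mathbb V}$ are $C^\infty$ on a neighborhood of $\bar\Omega$, and that $V$ is a $C^2$ solution of the HJB equation there. Then \eqref{e:app} extends beyond $\bar\Omega$, and so does the notion of its stable manifold. The samples are still taken in $\mathcal D$.

\begin{prop}
In this setting, let Assumptions 2--4 hold, and let $\bar\Omega$ be forward invariant under $\varphi_t$. On the event of Proposition \ref{p:edmd} and for small $\eta>0$, the extended stable manifold contains, above every $x_0\in\bar\Omega$, a point satisfying \eqref{e:main}. If this manifold is a graph over $\Omega$, the conclusion of Theorem \ref{t:main} therefore holds for it.
\end{prop}

\begin{proof}
1. The basin of attraction of $b$ is open, so Lemmas \ref{l:LE} and \ref{l:track} hold on a fixed domain $\Omega'\supset\bar\Omega$. Fix an integer $l>1/\alpha$, and let $\Omega_\eta\subset\Omega'$ be the closed $\eta^{1/l}$-neighborhood of $\bar\Omega$.

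By the seminorm argument of Proposition \ref{p:edmd}, the derivatives of order less than $l$ of the model errors are $O(\eta)$ on $\bar\Omega$. Those of order $l$ are bounded on $\Omega'$, because the fits have bounded coefficients in the dictionary basis. Taylor's formula at the nearest point of $\bar\Omega$ shows that the errors are $O(\eta)$ on $\Omega_\eta$. As $\|x\|\ge c$ outside $\Omega$, the bounds \eqref{e:bounds} hold on $\Omega_\eta$ with a larger $C_0$. Hence \eqref{e:pert} and \eqref{e:N} hold over $\Omega_\eta$, with constants independent of $\eta$.

2. The case $x_0=0$ is trivial, so let $x_0\ne0$. Consider the solutions starting from $(x_0,z_0)$, where $z_0$ lies in the solid ellipsoid $B=\{z:N(x_0,z)\le0\}$. While $N\le0$ and $x\in\Omega_\eta$, we have $\|z\|\le C\eta\|x\|\le r$. By \eqref{e:pert} and Lemma \ref{l:track}, $x(t)$ then decays exponentially and stays within $C\eta^\alpha<\eta^{1/l}$ of $\varphi_t(x_0)\in\bar\Omega$. So it cannot reach $\partial\Omega_\eta$. Thus each solution either reaches $N=0$ at a first time $\tau(z_0)\ge0$, or keeps $N<0$ forever and tends to the origin.

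3. Suppose that the first alternative holds for all $z_0\in B$. By uniqueness, none of these solutions meets the equilibrium. So $\dot N>0$ at time $\tau$ by \eqref{e:N}, and $\tau$ is continuous on $B$. Also $z(\tau)\ne0$, since $N=0$ and $z=0$ would force $x=0$. As $\tau=0$ on $\partial B$, projecting $z(\tau(z_0))$ radially onto $\partial B$ gives a continuous retraction of $B$ onto its boundary. By Brouwer's theorem no such retraction exists; this is Wa\.zewski's argument \cite{Waz}. Hence some $z_0\in B$ gives a solution that tends to the origin, and $\|z_0\|\le C\eta\|x_0\|$.
\end{proof}

\end{document}
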